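# Step Parallelism under Chaos: Sharp Round Bounds for Smoothed Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Step-parallel optimizers such as PASO aim to reproduce $T$ steps of a sequential optimizer in $K\ll T$ rounds of $p$ simultaneous gradient evaluations. We prove that chaos in sufficiently many directions prevents this for every algorithm. Our setting is smoothed: the losses may be known to the algorithm, but each is perturbed by an independent Gaussian quadratic of arbitrarily small size $\sigma$.

1. For SGD with bounded second and third derivatives and stationary ergodic Jacobians, reproducing the trajectory to inverse-polynomial accuracy allows an asymptotic speedup of at most $1+\tilde O(p/h)$. Here $h$ is the sum of the positive Lyapunov exponents after the third.
2. Suppose a smooth run expands at a uniform rate $\lambda$ even after its $3pT$ strongest directions are discarded. Then reproducing only its final weights, to a small constant accuracy, takes at least
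$$T-(p+1)\ell\,\log\Big(1+\frac{T}{(p+1)\ell}\Big)-2\ell$$
rounds, where $\ell\approx\lambda^{-1}\log(1/\sigma)$. The gain from parallelism is therefore additive.
3. A sliding-window method attains essentially the same formula, with $\lambda$ replaced by an upper bound on the growth rate. On an explicit family of nonconvex losses, the two bounds on the rounds saved agree up to a factor arbitrarily close to one and an additive term logarithmic in the dimension.

## 1. Introduction

Training with SGD or Adam consists of a long chain of dependent gradient evaluations. Data, model and pipeline parallelism make each evaluation faster but leave the chain intact.

Step parallelism attacks the chain. PASO (Lu et al., 2026) treats the iterates as the unknowns of a triangular system and solves it by fixed-point iteration on a sliding window of $p$ steps. Its general guarantee is that the sequential trajectory is recovered in $K\le T$ rounds. Its efficiency analysis rests on the empirical observation that $K\approx T/p$. Its authors suggest that better solvers, such as Anderson acceleration, could improve matters further.

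This raises the question studied here: *which property of a training run determines how much any step-parallel algorithm can gain on it?* A convergence analysis of one solver cannot answer this, because another solver might do better. A worst-case lower bound cannot answer it either, because it concerns only one constructed instance.

We answer it for chaotic runs in a smoothed model, in which every minibatch loss receives a small random quadratic perturbation. Our hypotheses concern only the sequential run. The algorithm may be randomized, may know the unperturbed losses, and may compute without limit between rounds. Our contributions are as follows.

- **Chaos forces almost all $T$ rounds.** Suppose the run is smooth, nondegenerate and, at most times, expanding in more than $3D$ directions. Then accurate reproduction of the trajectory has speedup at most about $1+O(p/D)$ (Theorem 3.5). For stationary SGD this becomes a bound in terms of the Lyapunov spectrum (Corollary 3.6).
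- **The saving is additive.** Under uniform expansion in many directions, $p$ processors save at most about $p\ell\log(1+T/(p\ell))$ rounds over the whole run (Theorem 3.7).
- **The law is attained.** Given a bound on the growth of errors, a sliding window with a suitable schedule saves a number of rounds of the same form (Theorem 3.9). An example with no unverified hypotheses shows that the leading constant is sharp (Corollary 5.1).

## 2. Related Work

**Step-parallel methods.** Fixed-point evaluation of recursions was developed for neural computation by Song et al. (2021), and the sliding window is due to Shih et al. (2023). OptEx (Shu et al., 2024) predicts future iterates by kernel regression. Araújo et al. (2026) apply multigrid in time to optimization. Our algorithm uses the sliding window together with the correction step of Parareal (Lions et al., 2001). What we add is its schedule and round count.

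**Chaos and parallelization.** The closest work is Gonzalez et al. (2025). They show that the largest Lyapunov exponent controls the conditioning of the least-squares problem solved by parallel Newton methods, so that chaotic systems are badly conditioned. Their result concerns methods that minimize that objective. Ours bounds the rounds of every gradient-query algorithm and gives the dependence on $p$.

**Lower bounds.** Kung (1976) proved that nonlinear rational recurrences admit only constant-factor speedup in an arithmetic model. Parallel oracle lower bounds for optimization (Nemirovski, 1994; Woodworth et al., 2018; Zhou et al., 2025) use specially constructed functions. So does the hardness result of Chatziafratis et al. (2018) for online gradient descent. Our bounds apply to any losses whose smoothed run is sufficiently chaotic. To our knowledge, they are the first of this kind.

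**Tools.** The model follows smoothed analysis (Spielman & Teng, 2004). Conditioning a Gaussian matrix on adaptive queries is standard (Bayati & Montanari, 2011; Simchowitz et al., 2018). Our use of record times follows Pliss (1972).

## 3. Proposed Framework

### 3.1. Preliminary: Runs and Algorithms

An *optimizer* is a known deterministic rule that computes $w_t\in\mathbb R^n$ from $w_0$ and the gradients $g_u=\nabla f_u(w_u)$ for $u<t$. This includes SGD, momentum, Adam and AdamW. Throughout, $T\ge3$ and logarithms are natural. Norms are Euclidean or operator norms.

**Definition 3.1** (Smoothed run). Fix $w_0$, differentiable minibatch losses $L_0,\dots,L_{T-1}$, and $\sigma\in(0,1]$. The smoothed run $w_0,\dots,w_T$ is the run of the optimizer on
$$f_t(w)=L_t(w)+\sigma\big(\langle b_t,w\rangle+\tfrac12\langle w,W_tw\rangle\big).$$
Here $b_t\sim N(0,I/n)$ and $W_t=(X_t+X_t^\top)/\sqrt{2n}$, where $X_t$ has i.i.d. standard Gaussian entries. All of these are independent.

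With probability $1-e^{-\Omega(n)}$ we have $\|b_t\|\le2$ and $\|W_t\|\le3$. The perturbation then changes the Hessian by at most $3\sigma$.

**Definition 3.2** (Step-parallel algorithm). A $(p,K)$-algorithm knows $w_0$, $\sigma$, the optimizer and every $L_t$. In each of $K$ rounds it chooses at most $p$ pairs $(t,x)$ and receives the gradients $\nabla f_t(x)$. It then outputs $\hat w_0,\dots,\hat w_T$. Its choices may depend arbitrarily on earlier answers and on internal randomness. Its speedup is $T/K$.

All our bounds involve the function
$$S_B(T)=B\log(1+T/B),$$
which increases in both $B$ and $T$.

### 3.2. Motivation

The following heuristic explains the formula. Suppose errors grow like $e^{\lambda t}$. To determine $w_T$, an algorithm must know $w_t$ to precision $e^{-\lambda(T-t)}$. One parallel pass over a stretch of steps improves the precision by a factor of about $\sigma$. With $\ell=\lambda^{-1}\log(1/\sigma)$, skipping step $t$ therefore costs $(T-t)/\ell$ queries. Executing it sequentially costs one query and one round.

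This suggests a best speed of $1+p\ell/(T-t)$ steps per round, and a total of
$$\int_0^T\frac{dt}{1+p\ell/(T-t)}=T-S_{p\ell}(T)$$
rounds. The lower bounds must show that no way of placing queries or combining answers does better.

### 3.3. Measuring Chaos

For $u<t$, let $\Lambda_{u,t}(v)$ be the value of $w_t$ when $v$ is added to the gradient at step $u$ and the run then continues on the same losses. We say that $(u,t)$ has *curvature at most $M$* if $\Lambda_{u,t}$ is $C^2$ on the unit ball with second derivative bounded by $M$.

Fix an integer $D\ge1$ with $3D<n$. For a matrix $J$ with singular values $s_1\ge\dots\ge s_n$, put
$$\operatorname{amp}(J)=\Big(\frac1n\sum_{i>3D}s_i^2\Big)^{1/2},\qquad a_{u,t}=\operatorname{amp}\big(\Lambda_{u,t}'(0)\big).$$
Thus $a_{u,t}$ measures the amplification of a random gradient error after the $3D$ strongest directions are discarded. We set $a_{u,t}=0$ if the derivative does not exist.

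**Definition 3.3** (Chaos on average). Let $0<\lambda\le\kappa$, let $\varphi\ge0$, and let $r\ge1$ be an integer. The run is *chaotic on average* if both of the following hold.

- For all $u<t$, with $m=\max(t-u,r)$, we have $a_{u,t}\ge e^{-\kappa m}$ and the curvature is at most $e^{\kappa m}$.
- We have $a_{u,u+r}\ge e^{\lambda r}$ for all but at most $\varphi T$ indices $u\le T-r$.

The first condition asks only for smoothness and nondegeneracy. The second asks for expansion in most windows.

**Definition 3.4** (Uniform chaos). Let $\lambda>0$, $A\ge1$, $r\ge1$ and $M\ge e^{\lambda r}$. The run is *uniformly chaotic* if every pair with $0<t-u\le r$ has $a_{u,t}\ge e^{\lambda(t-u)}/A$ and curvature at most $M$.

Both properties are events determined by the smoothed losses and their sequential run. Finally, set
$$\zeta=\tfrac12(2T^4)^{-1/D}.$$
Always $\zeta\ge1/(4T^4)$. If $D\ge\log T$, then $\zeta\ge e^{-6}$.

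### 3.4. Lower Bounds

**Theorem 3.5** (Chaotic runs are sequential; proof in App. C). *Fix the parameters of Definition 3.3 so that $\sigma\zeta^4e^{\lambda r/2}\ge4$. Put*
$$c=1+\lceil8\kappa/\lambda\rceil,\qquad\ell=2cr,\qquad\delta=e^{-5\kappa r}.$$
*Consider any $(p,K)$-algorithm with*
$$\Big(1+\frac{3cp}{D}\Big)K<(1-c\varphi)T-S_{(p+1)\ell}(T)-3\ell .$$
*The probability that the run is chaotic on average and $\max_t\|\hat w_t-w_t\|<\delta$ is at most $1/T$.*

For fixed $\kappa$ and $\lambda$, the coefficient $c$ does not depend on $\sigma$. A smaller perturbation only requires a longer window $r$.

**Corollary 3.6** (Lyapunov spectrum; proof in App. C). *Consider SGD with step size $\eta\le1$ on an infinite sequence of $C^3$ losses with $\|\nabla^2L_t\|,\|\nabla^3L_t\|\le C_0$, where $C_0\ge2$. The losses and $w_0$ may be random, independently of the perturbations. Suppose the Jacobians $F_t=I-\eta\nabla^2f_t(w_t)$ are stationary and ergodic, with Lyapunov exponents $\lambda_1\ge\dots\ge\lambda_n$, and that*
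$$h=\sum_{i\ge4}\max(\lambda_i,0)>0 .$$
*There is a constant $C_1$, independent of $T$ and $p$, with the following property. For fixed $p$, any algorithms that achieve $\max_t\|\hat w_t-w_t\|\le T^{-C_1}$ with probability at least $1/2$ satisfy*
$$\limsup_{T\to\infty}\frac TK\le1+C\,\frac ph\,\log^2\frac{nC_0}{\eta\sigma},$$
*where $C$ is an absolute constant.*

The next result has a sharp additive term and concerns only the final weights.

**Theorem 3.7** (Additive law; proof in App. C). *Fix the parameters of Definition 3.4. Put $\alpha=\sigma\zeta/(2A)$ and suppose that $\nu=\lambda-r^{-1}\log(1/\alpha)$ is positive. Put*
$$\ell=\lceil\nu^{-1}\log(1/\alpha)\rceil,\qquad\delta=\zeta^4/(4A^2M).$$
*Consider any $(p,K)$-algorithm that queries each loss fewer than $D$ times and has*
$$K<T-S_{(p+1)\ell}(T)-2\ell .$$
*The probability that the run is uniformly chaotic and $\|\hat w_T-w_T\|<\delta$ is at most $1/T$.*

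The restriction on repeated queries is automatic when $D\ge pT$. For a window of $p$ steps that advances in every round, as in PASO, it already holds with $D=p+1$.

### 3.5. Complete Algorithm

The upper bound is deterministic and allows any known surrogates $L_t$ for the losses $f_t$. Given corrections $c=(c_0,\dots,c_{T-1})$, let $\operatorname{run}(c)$ be the trajectory $\hat w$ obtained by feeding the optimizer $\nabla L_t(\hat w_t)+c_t$ at step $t$. Computing it takes no queries. The corrections $c_t^*=\nabla(f_t-L_t)(w_t)$ give the true run.

**Definition 3.8** (Bounded growth). The run has *growth at most $(\mu,A,R)$* if the following holds for all $t\le T$ and $0\le x\le R/A$:
$$\|c_u-c_u^*\|\le xe^{\mu(u-t)}\ \text{ for all }u<t\quad\Longrightarrow\quad\|\operatorname{run}(c)_t-w_t\|\le Ax .$$

**Algorithm 1** (Scheduled sliding window). *Input:* $p$, $\ell$ and an integer $j_*\ge T/\ell$.

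1. Set $c\leftarrow0$ and $y\leftarrow0$.
2. While $y<T$, perform the following phase.
   - Set $j_0\leftarrow\lfloor y/\ell\rfloor$ and $N\leftarrow j_*-j_0$.
   - For $i=1,\dots,N$, compute $\hat w=\operatorname{run}(c)$. Then, in one round, set $c_t\leftarrow\nabla(f_t-L_t)(\hat w_t)$ for all $t$ with $y+i-1\le t\le y+i+p-2$ and $t<\min\{T,(j_0+i)\ell\}$.
   - Set $y\leftarrow y+N+p-1$.
3. Return $\operatorname{run}(c)$.

The window moves one step per round until its contents are accurate enough for the rest of the run. It then jumps.

**Theorem 3.9** (Matching algorithm; proof in App. D). *Suppose each $\nabla(f_t-L_t)$ is $\beta$-Lipschitz, $\|c_t^*\|\le\beta R$, and the run has growth at most $(\mu,A,R)$ with $\mu>0$. Let $p,\ell\ge2$ be integers with $A\beta e^{\mu\ell}\le1$. For $0<\varepsilon\le R$, put $s=\mu^{-1}\log(R/\varepsilon)$ and $j_*=\lceil(T+s)/\ell\rceil$. Then Algorithm 1 achieves $\max_t\|\hat w_t-w_t\|\le\varepsilon$ in*
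$$K\le T-S_{(p-1)(\ell-1)}(T)+s+p+2\ell$$
*rounds.*

In the smoothed model one can take $\beta=3\sigma$ whenever all $\|W_t\|\le3$. This gives $\ell\approx\mu^{-1}\log(1/\sigma)$.

Surrogates are not needed to obtain a saving of this form. Take SGD on $\beta$-smooth losses with $\eta\beta\le1/(2e)$, and take zero surrogates. The update is then PASO's fixed-point update. Since $\hat w_t-w_t=-\eta\sum_{u<t}(c_u-c_u^*)$, the theorem applies with $\ell=\lfloor1/(e\eta\beta)\rfloor$, $\mu=1/\ell$ and $A=\eta\ell$.

## 4. Efficiency Analysis

*Table 1. Round complexity, with lower-order terms omitted. Each row requires the hypotheses of the cited result.*

| Run | Rounds | Source |
|---|---|---|
| Errors do not grow | $K\lesssim\lceil T/p\rceil\log(R/\varepsilon)$ | See below |
| Stationary and chaotic | $K\gtrsim T/(1+\tilde O(p/h))$ | Corollary 3.6 |
| Uniformly chaotic at rate $\lambda$ | $K\gtrsim T-S_{p\ell}(T)$, with $\ell\approx\lambda^{-1}\log(1/\sigma)$ | Theorem 3.7 |
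| Growth rate at most $\mu$ | $K\lesssim T-S_{p\ell}(T)$, with $\ell\approx\mu^{-1}\log(1/\sigma)$ | Theorem 3.9 |

- **Smoothing alone causes no hardness.** Suppose the hypotheses on the run in Theorem 3.9 hold with $\mu=0$ and $A\beta\le1/2$. Refreshing all corrections takes $\lceil T/p\rceil$ rounds and halves the bound on their error. This gives the first row.
- **Doubling the speed is expensive.** In Theorem 3.7, put $B=(p+1)\ell$. Since $S_B(T)\le\sqrt{BT}$ and $2\ell\le B$, achieving $K\le T/2$ requires $p+1\ge T/(8\ell)$. The number of processors must grow linearly with the length of the run.
- **The term $p/h$ is needed.** One processor can run sequentially while the others learn the last perturbations exactly, at $n+1$ queries each. This gives asymptotic speedup $1+(p-1)/(n+1)$. So for $p\ge2$ and $h=\Theta(n)$, the excess over $1$ in Corollary 3.6 is tight up to logarithms.

## 5. An Explicit Family

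### 5.1. Unconditional Bounds

Let $\Psi$ be smooth and $2\pi$-periodic, let $\gamma\in[0,1)$, and let the phases $\theta_{t,i}$ be independent and uniform on $[0,2\pi)$. Run SGD with $\eta=1$ and $w_0=0$ on the smoothing of
$$L_t(w)=\frac{1-\gamma}{2}\|w\|^2-\sum_{i=1}^n\Psi(w_i+\theta_{t,i}).$$
Put
$$\lambda_-=\tfrac12\log\mathbb E\,(\gamma+\Psi''(\theta))^2,\qquad\lambda_+=\log\max|\gamma+\Psi''|,\qquad\ell_\pm=\frac{\log(1/\sigma)}{\lambda_\pm},$$
and assume $\lambda_->0$. Let $K^*$ be the least $K$ for which some $(p,K)$-algorithm achieves $\|\hat w_T-w_T\|<\delta$ with probability at least $1/2$.

**Corollary 5.1** (Proof in App. E). *Fix $\Psi$, $\gamma$ and $\epsilon\in(0,1)$. For all sufficiently small $\sigma$ there are constants $C,\delta>0$ such that, whenever $p\ge C$, $T\ge p\log(1/\sigma)$ and $n\ge CpT$,*
$$(1-\epsilon)S_{p\ell_+}(T)-C\log n\ \le\ T-K^*\ \le\ (1+\epsilon)S_{p\ell_-}(T).$$

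Take $\gamma=0$ and let $\Psi''$ be a smoothed square wave of amplitude $2$ and mean zero. Then $\lambda_+/\lambda_-$ is arbitrarily close to $1$. So the leading constants in Theorems 3.7 and 3.9 cannot be improved for large $p$ and small $\sigma$. The same family contains runs that satisfy Corollary 3.6 with $h=\Theta(n)$ (App. E).

### 5.2. Limitations and Discussion

The results concern reproducing weights to a small tolerance. They do not prevent an algorithm from quickly finding different weights of equal quality, so they are consistent with the model quality reported for PASO. They imply that, on a run meeting our hypotheses, a substantial speedup with few processors must come from leaving the sequential trajectory.

Whether a given training run expands in enough directions is an empirical question that we do not address. The lower bounds also use independent perturbations at different steps, so they do not cover a single fixed loss queried throughout. Finally, we count only query rounds. This strengthens the lower bounds, but the sharp upper bound treats surrogate evaluations as free.

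## 6. Conclusion

In the smoothed model, the sensitivity of the sequential run governs what step parallelism can achieve. Runs that do not amplify errors admit nearly linear speedup. For runs that amplify errors uniformly in many directions, $p$ processors save only $O(p\ell\log T)$ rounds, and a scheduled sliding window attains a saving of the same form.

## References

- Aizenman, M., Peled, R., Schenker, J., Shamis, M., and Sodin, S. Matrix regularizing effects of Gaussian perturbations. *Commun. Contemp. Math.*, 2017.
- Araújo, G. H. M., Krzysik, O. A., and De Sterck, H. Parallel-in-iteration optimization using multigrid reduction-in-time. arXiv:2603.20879, 2026.
- Bayati, M. and Montanari, A. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.
- Chatziafratis, V., Roughgarden, T., and Wang, J. R. On the computational power of online gradient descent. arXiv:1807.01280, 2018.
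- Gonzalez, X., Kozachkov, L., Zoltowski, D. M., Clarkson, K. L., and Linderman, S. Predictability enables parallelization of nonlinear state space models. arXiv:2508.16817, 2025.
- Kung, H. T. New algorithms and lower bounds for the parallel evaluation of certain rational expressions and recurrences. *J. ACM*, 1976.
- Lions, J.-L., Maday, Y., and Turinici, G. Résolution d'EDP par un schéma en temps « pararéel ». *C. R. Acad. Sci.*, 2001.
- Lu, J., Gu, Z., Li, H., et al. PASO: Step parallel stochastic optimization. *ICML*, 2026.
- Nemirovski, A. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.
- Pliss, V. A. On a conjecture of Smale. *Differ. Uravn.*, 1972.
- Shih, A., Belkhale, S., Ermon, S., Sadigh, D., and Anari, N. Parallel sampling of diffusion models. *NeurIPS*, 2023.
- Shu, Y., Fang, J., He, Y. T., and Yu, F. R. OptEx: Expediting first-order optimization with approximately parallelized iterations. *NeurIPS*, 2024.
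- Simchowitz, M., El Alaoui, A., and Recht, B. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
- Song, Y., Meng, C., Liao, R., and Ermon, S. Accelerating feedforward computation via parallel nonlinear equation solving. *ICML*, 2021.
- Spielman, D. A. and Teng, S.-H. Smoothed analysis of algorithms. *J. ACM*, 2004.
- Woodworth, B., Wang, J., Smith, A., McMahan, B., and Srebro, N. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. arXiv:1805.10222, 2018.
- Zhou, H., Han, A., Takeda, A., and Sugiyama, M. The adaptive complexity of finding a stationary point. arXiv:2505.09045, 2025.

## A. Propagation of Uncertainty

### A.1. Notation

In the lower bounds we may assume $K<T$ and fix the algorithm's randomness. We reveal $b_t$ at the first query to loss $t$, which can only help the algorithm. We treat each output $\hat w_t$ as a query to index $t$ in an extra round $K+1$.

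Let $V_t^k$ be the span of the points queried at index $t$ in rounds $1,\dots,k$. Define the *residual*
$$\rho_t^k=\begin{cases}1,&\text{if $t$ has not been queried by round $k$},\\ \min\{1,\operatorname{dist}(w_t,V_t^k)\},&\text{otherwise.}\end{cases}$$
It is nonincreasing in $k$ and changes only when $t$ is queried. Also $\rho_t^{K+1}\le\|\hat w_t-w_t\|$.

Call $t$ *light* if it receives fewer than $D$ queries in rounds $1,\dots,K$, and *heavy* otherwise. There are at most $pK/D$ heavy indices.

### A.2. Lemmas

**Lemma A.1** (Small balls). *Let $P,Q$ be orthogonal projections whose kernels have dimension at most $D$, and let $z\sim N(0,I/n)$. For any fixed matrix $J$ and vector $v$,*
$$\Pr\big(\|v+PJQz\|<\zeta\operatorname{amp}(J)\big)\le(2\zeta)^D .$$

*Proof.* Assume $\operatorname{amp}(J)>0$. Let $s_i'$ be the singular values of $PJQ$. Since $J-PJQ$ has rank at most $2D$, we have $s_i'\ge s_{i+2D}(J)$. Put $\omega_i=\min(s_i',s_D')^2/n$ and $\Omega=\sum_i\omega_i$. Then $\Omega\ge\operatorname{amp}(J)^2$ and $\omega_i\le\Omega/D$.

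In singular coordinates, $\|v+PJQz\|^2\ge\sum_i\omega_i(\chi_i+v_i')^2$, where the $\chi_i$ are independent standard Gaussians and the $v_i'$ are constants. For $x>0$ we have $\mathbb E\,e^{-x\omega_i(\chi_i+v_i')^2}\le(1+2x\omega_i)^{-1/2}$.

Take $x=D/(2\zeta^2\Omega)$. Concavity gives $\log(1+2x\omega_i)\ge(D\omega_i/\Omega)\log(1+\zeta^{-2})$. Markov's inequality therefore bounds the probability by
$$e^{x\zeta^2\Omega}(1+\zeta^{-2})^{-D/2}\le(\sqrt e\,\zeta)^D.\qquad\square$$

**Lemma A.2** (Link). *Fix $u<t\le T$, $0\le k\le K$ and numbers $0<a\le M$. Outside an event of probability $T^{-4}$, the following holds. If $u$ and $t$ are light, $a_{u,t}\ge a$, and $(u,t)$ has curvature at most $M$, then*
$$\rho_t^{k+1}\ge\min\Big\{1,\ \frac{\sigma\zeta a}{2}\rho_u^k,\ \frac{\zeta^4a^2}{4M}\Big\}.\tag{1}$$

*Proof.* **Step 1: conditioning.** Condition on all perturbations other than the $u$-th, and on the answers of the first $k$ rounds. This determines $w_u$, $\rho_u^k$, $V_u^k$ and $V_t^{k+1}$. It also determines the function $\Gamma$ for which $w_t=\Gamma(g_u)$. We may assume that both subspaces have dimension at most $D$, since otherwise $u$ or $t$ is heavy. Let $Q$ and $P$ project onto $(V_u^k)^\perp$ and $(V_t^{k+1})^\perp$, respectively.

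The algorithm has made adaptively chosen linear measurements of the Gaussian pair $(b_u,W_u)$. Conditioning on them one at a time gives the following description.

- If $u$ has not been queried, the pair has its prior law.
- Otherwise $W_u$ is a known matrix plus $Q\widetilde WQ$, where $\widetilde W$ has the prior law of $W_u$.

The vector $\widetilde Wx$ has covariance $(\|x\|^2I+xx^\top)/n$. In both cases, therefore, $g_u$ is conditionally Gaussian with covariance at least $(\sigma\rho_u^k)^2Q/n$.

Put $\varepsilon=\min\{\sigma\rho_u^k,\ \zeta^3a/(2M)\}$. If $\varepsilon=0$ there is nothing to prove. Otherwise, on an extended probability space, write
$$g_u=y+\varepsilon Qz,$$
with $z\sim N(0,I/n)$ independent of $y$. Condition on $y$ as well.

**Step 2: two exceptional events.** Since $\mathbb E\|z\|^{2D}=\prod_{i<D}(1+2i/n)\le4^D$, the event $\|z\|>1/\zeta$ has probability at most $(2\zeta)^D$.

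If $\Gamma$ is differentiable at $y$, put $\widetilde J=\Gamma'(y)$. This matrix is fixed by the conditioning. By Lemma A.1, the event
$$\|P\Gamma(y)+\varepsilon P\widetilde JQz\|<\varepsilon\zeta\operatorname{amp}(\widetilde J)$$
has probability at most $(2\zeta)^D$. The two probabilities sum to at most $T^{-4}$.

**Step 3: linearization.** Suppose neither event occurs and the hypotheses of the lemma hold. Then $\|y-g_u\|\le\varepsilon/\zeta<1$. The curvature bound applies on the segment from $y$ to $g_u$ and gives
$$\|\widetilde J-\Lambda'_{u,t}(0)\|\le\frac{M\varepsilon}{\zeta}\le\frac a8,\qquad\|w_t-\Gamma(y)-\varepsilon\widetilde JQz\|\le\frac{M\varepsilon^2}{2\zeta^2}\le\frac{\varepsilon\zeta a}{4}.$$
By Weyl's inequality, $\operatorname{amp}(\widetilde J)\ge7a/8$. Hence
$$\|Pw_t\|\ge\varepsilon\zeta a\big(\tfrac78-\tfrac14\big)\ge\varepsilon\zeta a/2,$$
which implies (1). $\square$

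Each lower bound below uses at most $T^3$ instances of this lemma. They hold simultaneously with probability at least $1-1/T$. Because $\rho_t^k\ge\rho_t^{k+1}$, links with the same $k$ can be composed along any increasing sequence of light indices.

## B. The Counting Argument

This section is deterministic. Write $G_B(x)=x-S_B(x)$, so that $G_B'(x)=x/(B+x)$.

**Lemma B.1.** *Let $\rho_t^k\in[0,1]$, for $0\le t\le T$ and $0\le k\le K+1$, be nonincreasing in $k$ with $\rho_t^0=1$. Suppose at most $p$ of these numbers change in each of the rounds $1,\dots,K$. Suppose also that, for some $\delta\in(0,1]$, $\nu>0$ and integer $\ell\ge1$,*
$$\rho_t^{k+1}\ge\min\{\delta,\ e^{\nu(t-u-\ell)}\rho_u^k\}\qquad\text{for all }u<t,\ k\le K.\tag{2}$$
*If $\rho_T^{K+1}<\delta$, then $K\ge T-S_{(p+1)\ell}(T)-2\ell$.*

*Proof.* Put $N=T-\ell$ and $B=(p+1)\ell$. We may assume $N\ge1$. For $0\le t\le N$, define the *deficit* $d_t^k$ to be
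$$N-t+\nu^{-1}\log(\rho_t^k/\delta)$$
clipped to the interval $[0,N-t]$. Deficits are nonincreasing in $k$, and $d_t^0=N-t$. Applying (2) with $t=T$ and $k=K$ shows that $d_u^K=0$ for every $u$. Taking logarithms in (2) gives
$$d_t^{k+1}\ge\min\{N-t,\ d_u^k-\ell\}\qquad(u<t\le N).\tag{3}$$
Let $\Phi_k=\sum_td_t^k$ and $m_k=\max_td_t^k$.

**Step 1: $\Phi_k-\Phi_{k+1}\le p\ell+m_k$ for $k<K$.** Let $M_t=\max_{u<t}d_u^k$, with $M_0=0$. If the deficit at $t$ changes, its new value is below $N-t$. By (3), that value is at least $M_t-\ell$. The decrease is therefore at most
$$\ell+\max(d_t^k-M_t,0)=\ell+M_{t+1}-M_t .$$
At most $p$ deficits change, and the increments of $M_t$ sum to $m_k$.

**Step 2: $m_k\le m_{k+1}+\ell$.** If $m_k>0$ is attained at $u$, then $N-u\ge m_k$. Apply (3) with $t=u+1$.

**Step 3: $m_k^2\le2\Phi_k+\ell^2$ for $k\le K$.** Assume $m_k>\ell$, attained at $u$. By (3) and monotonicity, $d_t^k\ge\min\{N-t,m_k-\ell\}$ for all $t\ge u$. Since $N-u\ge m_k$,
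$$\Phi_k\ge\int_0^{m_k}\min\{x,m_k-\ell\}\,dx=\frac{m_k^2-\ell^2}{2}.$$

**Step 4: the potential.** Put $Z_k=\sqrt{2\Phi_k+\ell^2}$. Steps 1–3 give $\Phi_k-\Phi_{k+1}\le B+Z_{k+1}$. Thus
$$G_B(Z_k)-G_B(Z_{k+1})=\int_{Z_{k+1}}^{Z_k}\frac{x\,dx}{B+x}\le\frac{\Phi_k-\Phi_{k+1}}{B+Z_{k+1}}\le1 .$$
Since $Z_0\ge N$ and $Z_K=\ell$, we obtain $K\ge G_B(T-\ell)-G_B(\ell)\ge G_B(T)-2\ell$. $\square$

## C. Proofs of the Lower Bounds

### C.1. Proof of Theorem 3.7

All indices are light. Apply Lemma A.2 to every pair with $t-u\le r$, taking $a=e^{\lambda(t-u)}/A$. Outside an event of probability $1/T$, uniform chaos implies
$$\rho_t^{k+1}\ge\min\{\delta,\ \alpha e^{\lambda(t-u)}\rho_u^k\}\qquad(0<t-u\le r).$$

For general $u<t$, write $t-u=j+ir$ with $1\le j\le r$. Compose one link of length $j$, followed by $i$ links of length $r$. Each of the latter has factor $\alpha e^{\lambda r}=e^{\nu r}\ge1$, so the cap remains $\delta$. The total factor is at least $\alpha e^{\nu(t-u)}\ge e^{\nu(t-u-\ell)}$.

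This is (2). By Lemma B.1 and the assumed bound on $K$, we conclude that $\|\hat w_T-w_T\|\ge\rho_T^{K+1}\ge\delta$. $\square$

### C.2. Proof of Theorem 3.5

Assume the run is chaotic on average, the output has error below $\delta$, and the required instances of Lemma A.2 hold. We show that $K$ cannot satisfy the inequality in the theorem.

**Step 1: two kinds of link.** Let $u<t$ be light. By (1) and the bound $\sigma\zeta^4/4\ge e^{-\lambda r/2}$, we always have the *weak link*
$$\rho_t^{k+1}\ge e^{-4\kappa\max(t-u,r)}\rho_u^k .$$
If $t=u+r$ and $a_{u,t}\ge e^{\lambda r}$, we also have the *strong link*
$$\rho_t^{k+1}\ge\min\{e^{-\kappa r},\ e^{\lambda r/2}\rho_u^k\}.$$

**Step 2: selecting indices.** Let $H\le pK/D$ be the number of heavy indices. Call a block $[u,u+r]$ *good* if both endpoints are light and $a_{u,u+r}\ge e^{\lambda r}$. Call it *bad* otherwise. At most $\varphi T+2H$ blocks are bad.

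Choose a residue class modulo $r$ that contains the left endpoints of at most $(\varphi T+2H)/r$ bad blocks. From now on use only the consecutive blocks of this class. Their total length is at least $T-2r+1$.

Give each good block score $+1$ and each bad block score $-(c-1)$. The running total starts at $0$. Call a block a *record* if the total reaches a new strict maximum at its right endpoint. Records are good. The $j$-th record raises the total from $j-1$ to $j$, and the number of records is at least the final total.

Retain the light indices in the record blocks, omitting each block's right endpoint. If $T'+1$ indices are retained, then
$$T'\ge T-2r-c(\varphi T+2H)-H\ge(1-c\varphi)T-\ell-3cpK/D.\tag{4}$$

**Step 3: links between retained indices.** Renumber the retained indices consecutively. Let $u<t$ be retained, lying in records $j\le j'$, and let $\Delta$ be their distance in the new numbering. Then $\Delta\le(j'-j+1)r$. We claim that
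$$\rho_t^{k+1}\ge\min\{\delta,\ e^{(\lambda/2)(\Delta-\ell)}\rho_u^k\}.\tag{5}$$

If $j=j'$, a single weak link proves (5). Otherwise, go from $u$ to $t$ in three stages, omitting any stage of length zero.

1. Use a weak link to reach the right endpoint of record $j$.
2. Continue to the left endpoint of record $j'$. Use a strong link across each good block and one weak link across each maximal stretch of bad blocks. The endpoints of such a stretch are light, because they belong to good blocks.
3. Use a weak link to reach $t$.

In the second stage, a link of score $x$ has factor at least $e^{\lambda rx/2}$, because $c-1\ge8\kappa/\lambda$. That stage ends at a running maximum of the total. Hence the product of the factors that follow any cap within the stage is at least $1$. It follows that
$$\rho_t^{k+1}\ge e^{-4\kappa r}\min\big\{e^{-\kappa r},\ e^{\lambda r(j'-1-j)/2}\,e^{-4\kappa r}\rho_u^k\big\}.$$
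Now $r(j'-1-j)\ge\Delta-2r$ and $\ell\ge2r+16\kappa r/\lambda$, so (5) follows.

**Step 4: conclusion.** Lemma B.1, applied to the retained indices, gives $K\ge T'-S_{(p+1)\ell}(T)-2\ell$. This also holds trivially if no index is retained. Combining it with (4) contradicts the assumed bound on $K$. $\square$

### C.3. Proof of Corollary 3.6

Put $X=nC_0/(\eta\sigma)$. Below, $C$ denotes absolute constants. Choose $D$ to maximize $D\lambda_{3D+1}$ subject to $3D<n$, and put $\lambda=\lambda_{3D+1}/2$. Grouping the exponents in threes gives
$$h\le3\sum_{j\ge1,\ 3j<n}\max(\lambda_{3j+1},0)\le6(1+\log n)D\lambda .\tag{6}$$
Take $r=\lceil C'\log T\rceil$, where $C'\ge1$ is large enough that $\sigma\zeta^4e^{\lambda r/2}\ge4$. Note that $\Lambda'_{u,t}(0)=-\eta F_{t-1}\cdots F_{u+1}$.

**Nondegeneracy.** Aizenman et al. (2017) prove that, for every fixed symmetric matrix $E$ and every $x\ge1$,
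$$\Pr\big(\|(E+W_t)^{-1}\|\ge xn\big)\le C/x .$$
Put $Y_t=\max\{\|F_t^{-1}\|,\ 1+C_0+\|W_t\|\}$. Conditionally on $w_0$, the losses and the earlier perturbations, this gives $\mathbb E\,Y_t^{1/2}\le CX^{1/2}$.

Let $m=\max(t-u,r)$, so that $m\ge\log T$. By Markov's inequality, the product $\Pi=\prod_{u<i<t}Y_i$ exceeds $(CX)^m$ with probability at most $e^{-3m}\le T^{-3}$. We have $a_{u,t}\ge\eta/(\sqrt n\,\Pi)$, and the chain rule bounds the curvature by $mC_0\Pi^2$.

A union bound shows that the first condition of Definition 3.3 holds with probability at least $1-1/T$, with $\kappa=C\log X$. We may take $\kappa\ge\lambda$, since $\lambda_1\le\mathbb E\log Y_0$.

**Expansion.** We have $\operatorname{amp}(J)\ge s_{3D+1}(J)/\sqrt n$. By the multiplicative ergodic theorem, $\Pr(a_{u,u+r}<e^{\lambda r})\to0$ as $T\to\infty$. By stationarity, this probability does not depend on $u$. Markov's inequality then gives the second condition with probability $1-o(1)$, for some deterministic $\varphi=o(1)$.

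**Conclusion.** Apply Theorem 3.5 conditionally on $w_0$ and the losses. Here $\delta>T^{-C_1}$ for a suitable $C_1$, and $S_{(p+1)\ell}(T)+3\ell=o(T)$. Hence $\limsup T/K\le1+3cp/D$. The bound $c\le10\kappa/\lambda$ and (6) finish the proof. $\square$

## D. Proof of Theorem 3.9

Say that step $t$ has *level $j$* if
$$\|c_t-c_t^*\|\le\beta R\,e^{\mu(t-j\ell)}.$$
Level $j$ implies every lower level. We use two facts.

- **(a)** A step $t$ that has never been queried has level $j$ whenever $t\ge j\ell$.
- **(b)** If $t\le j\ell$ and all earlier steps have level $j-1$, then querying $t$ gives it level $j$.

Fact (a) follows from $\|c_t^*\|\le\beta R$. For (b), use Definition 3.8 with $x=\beta Re^{\mu(t-(j-1)\ell)}$, which is at most $\beta Re^{\mu\ell}\le R/A$. The new error of $c_t$ is at most $\beta Ax\le e^{-\mu\ell}x$.

**Correctness.** We show that, at the start of each phase, the steps before $y$ have level $j_*$ and the others have never been queried. Within a phase, we claim that after round $i$:

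- the steps $t<y+i$ have level $j_*$;
- the steps $t<y+i+p-1$ have level $j_0+i$.

For $i=0$ this follows from (a). In round $i$, all predecessors of any step in the window have level $j_0+i-1$. If that step is queried, it gets level $j_0+i$ by (b). Otherwise $t\ge(j_0+i)\ell$, so it has never been queried and (a) applies.

The first step of the window is $t=y+i-1<(j_0+i)\ell\le j_*\ell$. It is queried whenever $t<T$. Its predecessors have level $j_*$, so (b) gives it level $j_*$. This proves the claim.

After round $N$, all steps before $y+N+p-1$ have level $j_*$, and no later step has been queried. This restores the invariant. At termination, Definition 3.8 gives
$$\|\hat w_t-w_t\|\le A\beta Re^{\mu(t-j_*\ell)}\le Re^{-\mu s}=\varepsilon .$$

**Round count.** Put $B=(p-1)(\ell-1)$. Consider a phase that starts with $Z=j_*\ell-y>0$. It uses $N=\lceil Z/\ell\rceil$ rounds and ends with
$$Z'=Z-(N+p-1)\ge Z(1-1/\ell)-p .$$
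For every $x\ge Z'$ we therefore have $N(\ell-1)\le x+p+\ell$. Hence
$$\frac{N}{N+p-1}=G_B'\big(N(\ell-1)\big)\le G_B'(x+p+\ell).$$
Integrating over $[Z',Z]$ gives $N\le G_B(Z+p+\ell)-G_B(Z'+p+\ell)$. Summing over the phases,
$$K\le G_B(j_*\ell+p+\ell)\le G_B(T)+s+p+2\ell.\qquad\square$$

## E. Proof of Corollary 5.1

The step Jacobian is
$$F_t=\operatorname{diag}\big(\gamma+\Psi''(w_{t,i}+\theta_{t,i})\big)-\sigma W_t .$$
Given the past, the phases $w_t+\theta_t$ are uniform modulo $2\pi$ and independent of $W_t$. So the $F_t$ are i.i.d., and $\mathbb E\,F_t^\top F_t\succeq e^{2\lambda_-}I$.

For $n\ge CpT$ with $C$ large, all $\|W_t\|\le3$ and all $\|b_t\|\le2$ with probability at least $0.99$. Call this event $\mathcal N$.

**Lower bound on $K^*$.** Take $D=pT$, so that $\zeta\ge e^{-6}$. Take $\lambda=\lambda_-$ and $A=2e^{\lambda_-}$. Choose $r$, independently of $n,p,T$, so that $\nu\ge\lambda_-/(1+\epsilon/4)$.

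A product $J$ of $m<r$ consecutive Jacobians satisfies $\mathbb E\|J\|_F^2/n\ge e^{2\lambda_-m}$. The gradient of $\|J\|_F^2/n$ with respect to any one factor has Frobenius norm at most $2n^{-1/2}\prod_i(1+\|F_i\|)^2$. Each factor is an $O(1)$-Lipschitz function, in Frobenius norm, of its uniform phases and Gaussian entries. The Poincaré inequality for this product measure gives
$$\operatorname{Var}\big(\|J\|_F^2/n\big)=O_r(1/n).$$

Apply Chebyshev's inequality and take a union bound over the at most $Tr$ products. With probability $1-O_r(T/n)$, all of them satisfy $\|J\|_F^2/n\ge e^{2\lambda_-m}/2$.

On $\mathcal N$, discarding $3D$ singular values removes at most $(3D/n)(e^{\lambda_+}+3)^{2r}$ from this quantity. That is at most $1/4$ when $C$ is large. On $\mathcal N$, the curvature over $r$ steps is also bounded independently of $n$, because the nonlinearity acts coordinatewise.

So the run is uniformly chaotic with probability at least $0.9$, with parameters independent of $n,p,T$. Theorem 3.7 gives, for a constant $\delta>0$ and small $\sigma$,
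$$T-K^*\le S_{(p+1)\ell}(T)+2\ell,\qquad\ell\le(1+\epsilon/2)\ell_- .$$

**Upper bound on $K^*$.** On $\mathcal N$ we may take $\beta=3\sigma$. If $\gamma+3\sigma<1$, then $\|w_t\|=O(\sqrt n)$, so we may take $R=O(\sqrt n)$. With the corrections held fixed, each step is $e^{\lambda_+}$-Lipschitz. Definition 3.8 therefore holds with $\mu=(1+\epsilon/4)\lambda_+$ and $A=1/(\mu-\lambda_+)$.

Apply Theorem 3.9 with accuracy $\delta/2$ and $\ell'=\lfloor\mu^{-1}\log(1/(3\sigma A))\rfloor$. For small $\sigma$ it gives
$$T-K^*\ge S_{(p-1)(\ell'-1)}(T)-p-2\ell'-O(\log n),\qquad\ell'-1\ge(1-\epsilon/2)\ell_+ .$$

**Absorbing lower-order terms.** We have $S_{xB}\le xS_B$ for $x\ge1$, and $S_{xB}\ge xS_B$ for $x\le1$. Since $T\ge p\log(1/\sigma)$, both $S_{p\ell_\pm}(T)$ are at least a constant multiple of $p\log(1/\sigma)$. The terms $p$, $\ell$ and $\ell'$ are therefore absorbed when $\sigma$ is small and $p$ is large. $\square$

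**An instance of Corollary 3.6.** Take $\Psi''=4\cos$. For every real $x$, the classical logarithmic integral gives $\mathbb E\log|x+4\cos\theta|\ge\log2$. Apply this to one diagonal entry at a time, using Schur complements. This yields
$$\sum_i\lambda_i=\mathbb E\log|\det F_0|\ge n\log2 .$$
Since $\lambda_1=O(1)$, we have $h=\Theta(n)$ for large $n$.
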